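# Exponential separations between adaptive memory rules for the global Barzilai–Borwein gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nosratipour, Fard and Borzabadi steer the memory of the nonmonotone line search in the global Barzilai–Borwein method by the gradient norm. They argue that in narrow valleys this works better than steering it by Lipschitz estimates. We prove that the gain can be exponential, and that the loss can be too. We use their published memory and Armijo parameters, with step halving and inactive stepsize safeguards. On a family of smooth strongly convex functions of two variables with condition number $\kappa$, the gradient-norm rule finds the exact minimizer in $\Theta(\log\kappa)$ iterations. The Lipschitz rule and the fixed memory $10$ need $\Theta(\kappa)$ iterations to reduce the optimality gap by a constant factor. This holds for all but an arbitrarily small proportion of the starting points in a strip along the valley. On a second family the roles are reversed for more than 85% of the strip. Both results come from a threshold in the memory, which also shows that the upper bound on the memory can have an exponential cost.

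**Keywords:** unconstrained optimization; Barzilai–Borwein gradient method; nonmonotone line search; adaptive memory; lower bounds

## 1. Introduction

We study the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is $\mu$-strongly convex, its gradient $g$ is $L$-Lipschitz, and $\kappa=L/\mu$ is large. Raydan's global Barzilai–Borwein (GBB) method [4] takes steps $x_{k+1}=x_k-t_kg_k$. It starts from the stepsize of [2] and shortens it until the test of Grippo, Lampariello and Lucidi (GLL) [3] holds:
$$f(x_k-tg_k)\le \max_{0\le j\le \min(k,M_k)}f_{k-j}-\delta t\|g_k\|^2. \tag{1}$$

The GLL rule keeps the memory $M_k$ constant. Plagianakos, Magoulas and Vrahatis (PMV) [5] compute $L_k=\|g_k-g_{k-1}\|/\|x_k-x_{k-1}\|$ and set
$$M_k=\begin{cases}M_{k-1}+1,&L_k<L_{k-1}<L_{k-2},\\ M_{k-1}-1,&L_k>L_{k-1}>L_{k-2},\\ M_{k-1},&\text{otherwise}.\end{cases} \tag{2}$$
Nosratipour, Fard and Borzabadi [1] argue heuristically that (2) fails to build up memory in a narrow valley. Their rule, called HNS, is
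$$M_k=\begin{cases}M_{k-1}+1,&\|g_k\|_\infty\ge10^{-1},\\ M_{k-1}-1,&\|g_k\|_\infty<10^{-3},\\ M_{k-1},&\text{otherwise}.\end{cases} \tag{3}$$
Both rules are truncated to $[M_{\min},M_{\max}]$. In [1] it is proved that HNS converges R-linearly. It is also reported there that HNS does better than GLL and PMV in experiments, and that the value of $M_{\max}$ matters little.

Other adaptive choices of the reference value or the memory appear in [6,7]. The theory in [1,8–10] gives upper bounds, which cannot show that one rule is faster than another. For the method without line search, the sharp worst-case asymptotic rate is known [11,12], and superlinear convergence can fail on open sets [13]. These results do not concern the memory. We know of no earlier proof that separates the three rules.

We obtain the following results for step halving, inactive safeguards and $M_k\ge3$. Each holds for most starting points in a strip along the valley.

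* In a smoothed V-shaped valley with wall slope $\sqrt q$, where $q\ge6$ and $\delta(q+1)<1$, memory at most $q-3$ costs $\Theta(\kappa)$ iterations. Memory at least $4(q+1)/3$ costs $\Theta(\log\kappa)$, for most positions of the end of the valley (Theorem 3.5).
* With the parameters of [1], HNS can be exponentially faster than both GLL and PMV. It can also be exponentially slower than both (Theorem 4.1).
* If $\delta(M_{\max}+4)<1$, there are valleys where every rule bounded by $M_{\max}$ needs $\Theta(\kappa)$ iterations. HNS needs only $\Theta(\log\kappa)$ there once its bound is raised to $\lceil4(M_{\max}+4)/3\rceil$ (Theorem 4.2).

No rule with bounded memory needs more than $O(\kappa)$ iterations to reduce the gap by a fixed factor (Proposition 3.6). The slow runs therefore have the worst possible order.

Two earlier examples lie behind our construction. Asl and Overton [14] used the nonsmooth valley $u+a|v|$ to study a monotone Armijo–Wolfe search. Burdakov, Dai and Huang [15] found a four-cycle of the unsafeguarded Barzilai–Borwein method in one variable, and our iterates move across the valley in a similar pattern.

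Section 2 introduces the example and a limiting model. Section 3 proves the threshold, Section 4 compares the rules, and Section 5 concludes.

**Notation.** The minimizer is $x_*$, and $f_*=f(x_*)$. We measure the cost of a run by
$$N=\min\{k:\ f_k-f_*\le (f_0-f_*)/12\}.$$
Rule (2) leaves the memory unchanged until three estimates are available.

## 2. The GBB method in a V-shaped valley

We analyse the following iteration.

> **Algorithm 1.** Set $\lambda_0=1$. For $k=0,1,\dots$, while $g_k\ne0$:
>
> 1. Let $t_k$ be the first of $\lambda_k,\lambda_k/2,\lambda_k/4,\dots$ that satisfies (1).
> 2. Set $x_{k+1}=x_k-t_kg_k$.
> 3. Set $\lambda_{k+1}=\|x_{k+1}-x_k\|^2/\big((x_{k+1}-x_k)^T(g_{k+1}-g_k)\big)$ and choose $M_{k+1}$.

Here $\lambda_{k+1}\in[1/L,1/\mu]$. So with rule (3) this is the algorithm of [1] with backtracking factor $1/2$, provided that its safeguards satisfy $\lambda_{\min}\le1/L$ and $\lambda_{\max}\ge1/\mu$. For any memory sequence we have $f_k\le f_0$. By convexity, the steps $t\ge0$ that satisfy (1) form an interval containing $0$.

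**Example.** Fix convex $C^\infty$ functions $H$ and $\psi$ such that $H(v)=|v|$ for $|v|\ge1$, $\psi(s)=s$ for $s\ge0$, and $\psi$ is constant for $s\le-1$. They can be obtained by mollifying $|v|$ and $\max(s,-1/2)$. For $q\ge5$, $a=\sqrt q$, $0<h\le1$ and $x=(u,v)$, define
$$z(x)=u+ahH(v/h),\qquad F(x)=z(x)+\frac\mu2\|x\|^2,$$
$$f(x)=b+\psi\big(z(x)-b\big)+\frac\mu2\|x\|^2. \tag{4}$$
The objective is $f$, and $F$ is an auxiliary function. For a small $\varepsilon>0$ we take
$$R=\varepsilon^2/\mu,\qquad b\in[R/4,R/2],\qquad x_0\in\Omega=[R,2R]\times[-1,1].$$

We fix $q,h,\varepsilon$ and let $\mu\to0$. Then $f$ is $\mu$-strongly convex and $L$ stays between two constants, with $L\ge a/h>1$. Thus $\kappa$, $1/\mu$ and $R$ have the same order.

We have $f\ge F$ everywhere and $f=F$ where $z\ge b$. On the convex set $\{z\le b-1\}$, the function $f$ equals $\mu\|x\|^2/2$ plus a constant. For large $R$ this set contains $x_*=0$, and
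$$0\le f_*\le b,\qquad f_0=F(x_0)\le3R. \tag{5}$$

We call the half-planes $v>h$ and $v<-h$ the *walls*, and $w=a|v|$ the *height* of a point. On each wall $F=u+w+\mu\|x\|^2/2$. A step is *crossing* if it joins opposite walls, and *noncrossing* if it joins two points of one wall.

On $F$, a noncrossing step is followed by the trial step $1/\mu$. We call its endpoint a *restart point*, and we give $x_0$ the same name. A *cycle* consists of a crossing step from a restart point (the *long step*), followed by a noncrossing step that needs no backtracking. Put
$$c=\frac{q-1}2,\qquad \theta=\frac{q+1}{2q},\qquad \nu=1+\theta,\qquad \Delta=\delta(q+1),$$
and assume $\Delta<1$.

The first iterations are governed by the limit function $F^0=u+a|v|$, whose walls are $v>0$ and $v<0$. A step $t$ from height $w$ crosses exactly when $qt>w$. It then ends at height $qt-w$, changes $F^0$ by $2ct-2w$, and produces the next trial step $\theta t$. Let $S\ge0$ be the maximum in (1) minus the current value. Test (1) becomes
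$$(2c+\Delta)t\le2w+S. \tag{6}$$
Noncrossing steps satisfy both (1) and (6).

A *model run* is a sequence of gradient steps on $F^0$, with memories $M_k\ge3$, chosen as follows. A crossing step $t$ is followed by the step $\theta t$. At a restart point the step is an integer power of two such that
$$(2c+\Delta)t\le 2w+S\le2(2c+\Delta)t. \tag{7}$$
Ties may be resolved either way. Let $\mathbb K$ be the countable field $\mathbb Q(q,\delta)$.

**Lemma 2.1.** *Every model run with $w_0\notin\mathbb K$ avoids the axis $v=0$ and has the following properties.*

1. *Each step that follows a crossing step satisfies (6) strictly.*
2. *The run begins with $n$ crossing steps and one noncrossing step, where $2\le n<\infty$. The number $n=n(v_0)$ depends only on $v_0$ and is locally constant.*
3. *From $x_{n+1}$ on, the run consists of cycles. Some two consecutive cycles have long steps $T\le T^+$.*

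**Proof.** All steps lie in $\mathbb K$, so all heights lie in $\pm w_0+\mathbb K$. Hence no height belongs to $\mathbb K$, and in particular none is zero. Since $2c+\Delta<q$, (7) gives
$$2qt>2w+S\quad\text{at every restart point}. \tag{8}$$
Thus every step from a restart point crosses.

Consider a crossing step $t$ from height $w$ to height $w'=qt-w$. At the new point $S\ge2w-2ct$, so
$$2w'+S\ge(q+1)t=2q\theta t.$$
This proves the first property. Moreover $w'-q\theta t=ct-w$. So the next step ends at height $|ct-w|$, and it is noncrossing exactly when $w<ct$.

At $x_0$ we have $S=0$. Hence (7) determines $t_0$ uniquely and gives $ct_0<w_0$, so $n\ge2$. If all steps crossed, then $w_k+w_{k+1}=q\theta^kt_0$ for every $k$. This would force $w_0=qt_0/(1+\theta)\in\mathbb K$. Thus $n$ is finite and is determined by finitely many strict inequalities in $w_0$. This proves the second property.

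Since $w_n=w_{n-2}-ct_{n-2}$,
$$F^0(x_{n-2})-F^0(x_n)=(c+1)t_{n-2}+t_{n-1}=(q+1)t_{n-1}.$$
Also $F^0(x_{n+1})<F^0(x_n)$ and $w_{n+1}<ct_{n-1}$. The memory at $x_{n+1}$ reaches back to $x_{n-2}$, so $S>(q+1)w_{n+1}/c$ there. By (8), $ct_{n+1}>w_{n+1}$. Hence $x_{n+1}$ starts a cycle.

A cycle with initial height $w$ and long step $T$ ends at height $w^+=cT-w$, with
$$S\ge(q+1)\theta T>(q+1)T/2.$$
The next long step $T^+$ is a power of two. So (8) gives $T^+\ge T/2$, and it gives $T^+\ge T$ if $w^+\ge cT/2$. In all cases $w^+<cT^+$, and another cycle follows.

If the long step were halved in every cycle, the ratio $\xi=w/(cT)$ would obey $\xi^+=2(1-\xi)$ and stay in $(0,1)$. This requires $\xi=2/3$, which would put a height in $\mathbb K$. ∎

## 3. Convergence analysis

We make the following assumptions.

**(H1)** $q\ge5$, $0<\delta(q+1)<1$, $1/\mu$ is a power of two, and $M_k\ge3$ for all $k$.

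**(H2)** The integers $m_-,m_+\ge3$ are such that $r_\pm=\lceil m_\pm/2\rceil$ satisfy
$$r_-\nu<\tfrac32c,\qquad r_+\nu>2c+2\Delta. \tag{9}$$

The inequalities (9) hold whenever $m_-\le q-3$ and $m_+\ge4(q+1)/3$. Indeed, in that case $r_-\nu\le(q-2)(3q+1)/(4q)<3c/2$ and $r_+\nu>q+1>2c+2\Delta$.

Fix an integer $k_1\ge0$ and $\eta\in(0,1)$, and put $J=k_1+m_-+m_+$. Choose a compact set $V\subset[-1,1]$ of measure at least $2-\eta$ such that $a|v|\notin\mathbb K$ for all $v\in V$.

The first three lemmas concern Algorithm 1 applied to $F$, with $x_0\in[R,2R]\times V$ and any memory sequence allowed by (H1).

**Lemma 3.1.** *There is a constant $C_0\ge1$ with the following property. If $\varepsilon,h\le1/C_0$ and $R\ge1$, every such run has an index $k_0\le C_0$ for which:*

1. *the first $n=n(v_0)$ steps cross, $L_1<\dots<L_n$, and the next step is noncrossing;*
2. *the steps from $x_{n+1}$ to $x_{k_0+4}$ form cycles, the last two of which start at $x_{k_0}$ and $x_{k_0+2}$, and $t_{k_0}\le t_{k_0+2}$;*
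3. *$|v_k|>1/C_0$ and $1/C_0\le t_k\le C_0$ for $k\le k_0+2J$.*

**Proof.** Otherwise choose, for each integer $\ell\ge1$, a run for which the statement fails with $C_0=\ell$. Along these runs $\varepsilon,h,\mu\to0$. Pass to a subsequence on which $v_0$ converges in $V$ and, for each $k$, the number $\min(k,M_k)$ is eventually constant.

Translate $(u_0,0)$ to the origin. Since $\mu u_0\le2\varepsilon^2\to0$, the functions $F$ converge to $F^0$ locally uniformly, up to additive constants. Their gradients converge locally uniformly off the axis.

We show by induction on $k$ that a diagonal subsequence of the runs converges, iterate by iterate, to a model run. After a crossing step that tends to $t$, the trial step tends to $\theta t$. By Lemma 2.1(1) it is eventually accepted.

After a noncrossing step, the trial step is $1/\mu$, a power of two that tends to infinity. Every fixed step that satisfies (6) strictly is eventually acceptable, and every fixed step that violates (6) is eventually unacceptable. The acceptable steps form an interval. So the accepted step eventually takes one of the at most two values allowed by (7), and we pass to a subsequence on which it is constant. The same argument applies at $k=0$, because there $\lambda_0=1$ and the step $2$ violates (6).

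Lemma 2.1 provides an index $k_0$ for the limiting run. In that run
$$L_i=\frac{2a}{\theta^{i-1}t_0\sqrt{q+1}}\qquad(1\le i\le n),$$
which is strictly increasing. All three properties therefore hold for large $\ell$ in the subsequence, a contradiction. ∎

We now fix $h=1/(2C_0)$, then a sufficiently small $\varepsilon$, and finally take $R$ large. In the proofs of this section, the constants in $O(\cdot)$ depend only on $q,\delta,m_-,m_+$.

Write $B_j=x_{k_0+2j}$ and $T_j=t_{k_0+2j}$. Let $\omega_j$ be the height of $B_j$, and let $p_j=F(x_{k_0+2j+1})$. Call $j$ *live* if $z>0$ at all iterates up to and including $B_j$. The margin by which a trial step $T$ at $B_j$ passes the test against $p_{j-i}$ is
$$G_j(i,T)=p_{j-i}-F\big(B_j-T\nabla F(B_j)\big)-\delta T\|\nabla F(B_j)\|^2.$$

**Lemma 3.2.** *For every live $j$, the point $B_j$ starts a cycle, $\mu\|B_j\|+\mu T_j=O(\varepsilon)$, and*
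$$\omega_j+\omega_{j+1}=(c+O(\varepsilon))T_j,\qquad u(B_j)-u(B_{j+1})=(\nu+O(\varepsilon))T_j, \tag{10}$$
$$p_j-F(B_j)=2cT_j-2\omega_j+O(\varepsilon)T_j,\qquad p_j-F(B_{j+1})=((q+1)\theta+O(\varepsilon))T_j. \tag{11}$$
*If $j\ge1$, then $T_j\ge T_{j-1}$. Moreover, for $1\le i\le\min(j,m_+)$ and $T_{j-1}\le T\le4T_{j-1}$,*
$$G_j(i,T)=\nu\sum_{l=1}^iT_{j-l}+2cT_{j-i}+\omega_j-\omega_{j-i}-(2c+\Delta)T+O(\varepsilon)T_{j-1}. \tag{12}$$

**Proof.** *One cycle.* Let $B=(u,v)$ be a restart point of the run with $z(B)>0$, height $\omega$ and step $T$. From $F(B)\le3R$ we get $\mu\|B\|\le\sqrt6\,\varepsilon$. The gradient at $B$ is $(U,\pm P)$, where
$$U=1+\mu u=1+O(\varepsilon),\qquad P=a+\mu|v|=a+O(\varepsilon).$$
The next function value is at most $3R$ and at least $u-TU+a(TP-|v|)$. Since $aP-U=q-1+O(\varepsilon)$, it follows that $\mu T=O(\varepsilon)$. Define
$$W=\frac a2\Big(P-\frac{U^2}P\Big),\qquad \vartheta=\frac{U^2+P^2}{2aP},\qquad \beta=\frac1{1+\mu T\vartheta}.$$
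Then $W=c+O(\varepsilon)$, $\vartheta=\theta+O(\varepsilon)$ and $\beta=1-O(\mu T)$.

Suppose that $\omega<TW$. Since $2W<aP$, the step ends on the opposite wall at height $aPT-\omega>\omega$. The next trial step is
$$\frac{T^2(U^2+P^2)}{\mu T^2(U^2+P^2)+2aTP}=\beta\vartheta T.$$
It stays on that side of the axis and leads to the height
$$\omega^+=\beta(TW-\omega). \tag{13}$$
If $\omega^+>ah$, this step stays on one wall. There the Hessian is $\mu I$, so a step $t\le1/\mu$ lowers $F$ by at least $t\|\nabla F\|^2/2$. Hence the step is accepted and completes a cycle.

At the end of the cycle $U^+=\beta(1-\mu T)U$ and $P^+\ge\beta P$. The function $W$ is homogeneous of degree one in $(P,U)$, increasing in $P$ and decreasing in $U>0$. Therefore
$$U^+\le\beta U,\qquad W^+\ge\beta W. \tag{14}$$

Between two points with $\mu\|x\|=O(\varepsilon)$, the term $\mu\|x\|^2/2$ changes by $O(\varepsilon)$ times their distance. Together with the formulas above, this gives (10) and (11) for the cycle.

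*Induction.* The point $B_0$ starts a cycle by Lemma 3.1. Let $j\ge1$ be live, and suppose that the lemma holds for smaller indices. By (13) and (14), every $T\ge T_{j-1}$ satisfies
$$TW_j-\omega_j\ge\beta_{j-1}\omega_{j-1}>0. \tag{15}$$
So the trial point lies on the opposite wall, and there
$$u+w=u(B_j)-\omega_j+(2c+O(\varepsilon))T.$$
Compare this with the same expression for cycle $j-i$, and use (10). The two points are $O(T_{j-1})$ apart when $T\le 4T_{j-1}$, and (12) follows.

Next we show that $T_j\ge T_{j-1}$. For $j=1$ this is part of Lemma 3.1. For $j\ge2$ put $T=T_{j-1}$. Since $M_k\ge3$, both $p_{j-1}$ and $p_{j-2}$ enter the maximum in (1).

* If $T_{j-2}=T$, then $\omega_j-\omega_{j-2}=O(\varepsilon)T$ by (10). Hence $G_j(2,T)=(2\nu-\Delta+O(\varepsilon))T>0$.
* If $T_{j-2}\le T/2$, then $\omega_{j-1}\le(c/2+O(\varepsilon))T$, so $\omega_j-\omega_{j-1}\ge-O(\varepsilon)T$. Hence $G_j(1,T)\ge(\nu-\Delta-O(\varepsilon))T>0$.

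All long steps are powers of two, so these are the only cases, and $T_j\ge T$.

Finally, (13)–(15) show that the endpoint of the next trial step satisfies
$$\omega_{j+1}/U_{j+1}\ge\omega_{j-1}/U_{j-1}.$$
Iterating this inequality gives $\omega_{j+1}\ge\frac12\min(\omega_0,\omega_1)>ah$. Thus $B_j$ starts a cycle. ∎

The memory decides whether the long steps keep growing.

**Lemma 3.3.**

1. *If $M_k\ge m_+$ for all $k\ge k_1$, then $T_{j+1}\ge2T_{j-r_+}$ whenever $j\ge J$ and $j+1$ is live.*
2. *If $M_k\le m_-$ for all $k\ge k_1$, then $T_j\le2C_0$ for every live $j$.*

**Proof.** (1) Put $r=r_+$, and suppose that $T_{j-r}=\dots=T_{j+1}=T$. Add two instances of (12). By (10) the heights cancel up to $O(\varepsilon)T$, so
$$G_j(r,2T)+G_{j+1}(r,2T)=2\big(r\nu-2c-2\Delta+O(\varepsilon)\big)T>0.$$
Since $m_+\ge2r-1$, the value $p_{j-r}$ enters the test at $B_j$, and $p_{j+1-r}$ enters the test at $B_{j+1}$. So $2T$ is acceptable at one of these two points. This contradicts $T_j=T_{j+1}=T$.

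(2) Put $r=r_-$ and $\zeta=3c/2-r\nu>0$. Let $j>J$ be live, and put $T=T_{j-1}$. The memory at $B_j$ reaches back no further than $B_{j-r}$. By (10) and (11), the maximum in (1) is at most
$$\max_{1\le i\le r}p_{j-i}+O(\varepsilon)T.$$
Since $\omega_j\le(c+O(\varepsilon))T$, formula (12) gives, for $1\le i\le r$,
$$
\begin{aligned}
G_j(i,4T)&\le(r\nu-5c+O(\varepsilon))T,\\
G_j(i,2T)&\le(r\nu-2c+O(\varepsilon))T&&\text{if }T_{j-i}\le T/2,\\
G_j(i,2T)&\le(r\nu-2c+O(\varepsilon))T+\omega_j-\omega_{j-i}&&\text{if }T_{j-i}=T.
\end{aligned}
$$
Hence $T_j\le2T$, and equality requires
$$\omega_j-\omega_{j-i}\ge\big(c/2+\zeta-O(\varepsilon)\big)T\quad\text{for some }i\ge1\text{ with }T_{j-i}=T. \tag{16}$$

Suppose that the step doubles at $j$. By (16) and (10),
$$\frac c4T_j\le\omega_j\le\Big(\frac c2+O(\varepsilon)\Big)T_j.$$
So $\omega_j$ and $\omega_{j+1}$ both lie in
$$\Big[\Big(\frac c4-O(\varepsilon)\Big)T_j,\ \Big(\frac{3c}4+O(\varepsilon)\Big)T_j\Big]. \tag{17}$$

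Let $l>j$ be live, with $T_j=\dots=T_{l-1}$. For $j\le i\le l-2$, the numbers $1-\beta_i$, $1-\beta_{i+1}$ and $W_{i+1}-W_i$ are $O(\mu T_j)$. Applying (13) twice gives
$$\omega_{i+2}-\omega_i=O(\mu T_j^2).$$
Each of these cycles lowers $u$ by at least $T_j$, while $\mu|u|=O(\varepsilon)$. Therefore $(l-j)\mu T_j=O(\varepsilon)$, and the accumulated change in the heights is $O(\varepsilon)T_j$.

Thus $\omega_j,\dots,\omega_l$ all lie in an interval of the form (17), with constants independent of $l$. Its length is $(c/2+O(\varepsilon))T_j$, so (16) fails at $l$. After the index $J$, the step therefore doubles at most once. Since $T_J\le C_0$, the claim follows. ∎

We now return to the objective $f$. Let $K$ be the first index at which the run on $F$ has $z(x_K)\le b$. It is finite by Lemma 3.2, and it exceeds $k_0+2J$ for large $R$.

**Lemma 3.4.** *The runs on $f$ and $F$ with the same memory sequence agree up to and including $x_K$. If $z(x_K)\le b-1$, the run on $f$ reaches $x_*$ within two more steps, whatever the memory. For indices $k<K$ we have $a\le\|g_k\|_\infty\le2a$ and*
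$$L_1<\dots<L_n>L_{n+1}<L_{n+2}>L_{n+3}<\cdots. \tag{18}$$

**Proof.** We have $f\ge F$, with equality where $z\ge b$. So the runs agree up to $x_{K-1}$, and every trial step rejected there for $F$ is also rejected for $f$. We must check that $x_K$ is accepted for $f$.

The step to $x_K$ belongs to a live cycle $j\ge1$. At either step of this cycle, the maximum in (1) is at least $\max(p_{j-1},p_j)$. By (10) and (11),
$$\max(p_{j-1},p_j)\ge F(B_j)+(c-O(\varepsilon))T_j.$$
To see this, use $p_{j-1}$ if $T_j=T_{j-1}$, and $p_j$ if $T_j\ge2T_{j-1}$. On the other hand, $z(B_j)>b$ gives
$$f(x_K)\le b+\frac\mu2\|x_K\|^2\le F(B_j)+O(\varepsilon)T_j.$$
The last term of (1) is at most $(\Delta+O(\varepsilon))T_j$ in size, and $c\ge2>\Delta$. So $x_K$ is accepted.

If $z(x_K)\le b-1$, the segment from $x_K$ to $0$ lies in the set where $g(x)=\mu x$. The next trial step is at most $1/\mu$, so it stays on this segment and is accepted. Unless it reaches $0$, the following step equals $1/\mu$ and does.

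Before $K$ all iterates lie on the walls, where $\|g_k\|_\infty=a+\mu|v_k|\in[a,2a]$. The Lipschitz estimate equals $\mu$ after a noncrossing step and exceeds $\mu$ after a crossing step. Lemmas 3.1 and 3.2 now give (18). ∎

**Theorem 3.5.** *Assume (H1) and (H2), and let $V,h,\varepsilon$ be chosen as above. There is a constant $C$ such that the following hold for Algorithm 1 applied to (4), for all sufficiently small $\mu$, every $x_0\in[R,2R]\times V$ and every memory sequence.*

1. *For every $b\in[R/4,R/2]$, we have $N\ge C^{-1}\log\kappa$.*
2. *If $M_k\le m_-$ for $k\ge k_1$, then $N\ge\kappa/C$ for every such $b$.*
3. *If $M_k\ge m_+$ for $k\ge k_1$, then $x_*$ is reached within $C\log\kappa$ iterations, for all such $b$ outside a set of measure at most $C\log\kappa$.*

*Changing the values $M_k$ with $k\ge K$ does not affect these conclusions.*

**Proof.** As long as $u_k>3R/4$, we have $z(x_k)>b$. By (5), we then have $f_k-f_*>R/4\ge(f_0-f_*)/12$. For the lower bounds it therefore suffices to count the iterations needed to lower $u$ by $R/4$.

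(1) Put $D_j=1+\|B_j-x_0\|$. For live $j$,
$$0\ge p_j-F(x_0)\ge(2c-O(\varepsilon))T_j-O(D_j).$$
Hence $T_j=O(D_j)$ and $D_{j+1}=O(D_j)$. By Lemma 3.1, $D_0$ is bounded independently of $\mu$. So the distance from $x_0$ grows at most geometrically, which gives the bound.

(2) By Lemmas 3.1 and 3.3(2), all steps before $K$ are at most $2C_0$. Each lowers $u$ by at most $4C_0$. Thus $N\ge R/(16C_0)$.

(3) By Lemma 3.3(1), beyond the index $J$ the long step at least doubles every $r_++1$ live cycles. It starts at $T_0\ge1/C_0$ and never exceeds $1/\mu$. So the run on $F$ reaches $z\le0$ within a constant times $\log\kappa$ iterations.

That run does not depend on $b$. Exclude the values of $b$ that lie in $[z(x_k),z(x_k)+1)$ for one of these iterates. For every other $b$ we have $z(x_K)\le b-1$, and Lemma 3.4 applies. None of the three arguments uses the memory from the index $K$ on. ∎

The order $\kappa$ in part 2 is the largest possible. This follows from a quantitative form of the R-linear convergence proved in [1,8].

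**Proposition 3.6.** *Let $f$ be any $\mu$-strongly convex function with $L$-Lipschitz gradient, where $\mu\le1\le L$. If $0<\delta\le1/2$ and $M_k\le M$ for all $k$, then Algorithm 1 satisfies*
$$f_k-f_*\le\Big(1+\frac{2\delta}{3\kappa}\Big)^{-k/(M+1)}(f_0-f_*).$$

**Proof.** Every step $t\le1/L$ satisfies (1), so $1/(2L)\le t_k\le1/\mu$. Put $e_k=f_k-f_*$. Smoothness and strong convexity give
$$e_{k+1}\le\Big(\frac1{2\mu}+\frac{Lt_k^2}2\Big)\|g_k\|^2\le\frac{3\kappa}2\,t_k\|g_k\|^2.$$
Inserting this in (1) yields
$$\Big(1+\frac{2\delta}{3\kappa}\Big)e_{k+1}\le\max_{0\le j\le\min(k,M)}e_{k-j},$$
and induction completes the proof. ∎

## 4. Comparison of the memory rules

Call a run *slow* if $N=\Theta(\kappa)$. Call it *fast* if $N=\Theta(\log\kappa)$ and it reaches $x_*$ exactly within $O(\log\kappa)$ iterations. The constants may depend on $\eta$ and on the parameters of the method. They do not depend on $\kappa$ or on the starting point.

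We first use the parameters of the experiments in [1].

**Theorem 4.1.** *In Algorithm 1 take $\delta=10^{-4}$, $M_{\min}=3$, $M_0=10$ and $M_{\max}=15$, and let GLL use the memory $10$. For each $\eta\in(0,1)$ there are two families of strongly convex $C^\infty$ functions on $\mathbb R^2$, with $\kappa\to\infty$, that have the following properties.*

1. *The first family consists of functions (4) with $q=13$. For a proportion at least $1-\eta$ of the starting points in $\Omega$, HNS is fast while GLL and PMV are slow.*
2. *The second family consists of functions $\sigma^2f(x/\sigma)$, where $f$ is (4) with $q=11/2$ and $\sigma=10^{-4}$. For a proportion at least $1-\eta$ of the starting points in $\sigma\Omega$, HNS is slow while GLL is fast. For a proportion at least $0.88-\eta$, this holds and PMV is fast as well.*

**Proof.** Take $k_1=7$ and $x_0\in[R,2R]\times V$. These points make up a proportion at least $1-\eta/2$ of $\Omega$. By (18), before the index $K$ the first case of (2) never occurs, and the second occurs only for $3\le k\le n$. So the PMV memory satisfies
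$$10-(n-2)\le M_k\le10\qquad(k<K). \tag{19}$$

(1) For $q=13$ we have $c=6$ and $\nu=20/13$. Assumption (H2) holds with $m_-=10$ and $m_+=15$, because
$$5\nu=\frac{100}{13}<9,\qquad 8\nu=\frac{160}{13}>12.0028=2c+2\Delta.$$
By Theorem 3.5(2) and Proposition 3.6, GLL and PMV are slow. By Lemma 3.4, HNS uses $M_k=\min(10+k,15)$ for $k<K$. So parts 1 and 3 of Theorem 3.5 apply to it.

For each starting point, the excluded values of $b$ form a proportion $O((\log\kappa)/\kappa)$ of $[R/4,R/2]$. By Fubini's theorem, some $b$ is excluded for only a proportion $O((\log\kappa)/\kappa)$ of the starting points. For large $\kappa$ this is less than $\eta/2$, and we choose that $b$.

(2) The rescaling multiplies iterates and gradients by $\sigma$. For a given memory sequence it leaves the steps, the test (1), the estimates $L_k$ and $\kappa$ unchanged. For $k<K$ the rescaled gradients satisfy $\|g_k\|_\infty\le2a\sigma<10^{-3}$. So HNS uses $M_k=\max(10-k,3)$.

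For $q=11/2$ we have $c=9/4$ and $\nu=35/22$. Assumption (H2) holds with $m_-=3$ and $m_+=5$, because
$$2\nu=\frac{35}{11}<\frac{27}8,\qquad 3\nu=\frac{105}{22}>4.5013=2c+2\Delta.$$
Hence HNS is slow. Theorem 3.5(3) applies to GLL and, by (19), to PMV whenever $n\le7$. Before $K$, both of these memory sequences are determined by $v_0$ alone. So we can choose one $b$ for both rules as in part 1.

It remains to estimate the set where $n\ge8$. For a given first step $t_0$, the height $w_7$ then equals a constant minus $w_0$, and it lies in $(0,q\theta^7t_0)$. Sum over $t_0=1,\frac12,\frac14,\dots$ and recall that $w_0\in[0,a]$. The proportion of such starting points is at most
$$\frac{2q\theta^7}{a}=2\sqrt{11/2}\,\Big(\frac{13}{22}\Big)^7<0.12.\qquad∎$$

In both families $\|g_k\|>2\cdot10^{-4}$ for $k<K$. So the stopping tolerance $10^{-5}$ of [1] does not affect the lower bounds. Changing the two constants in (3) cannot remove the second family, because $\sigma$ can be changed with them.

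The first separation also holds for other memory parameters. It suffices that $M_{\min}\ge3$, that $4\lceil M_0/2\rceil<3\lceil M_{\max}/2\rceil$, and that $\delta$ is sufficiently small. Indeed, one can then choose $q>5$ so that $2c/\nu$ lies strictly between $\frac43\lceil M_0/2\rceil$ and $\lceil M_{\max}/2\rceil$, and take $k_1=M_{\max}$.

Our last result concerns the upper bound on the memory.

**Theorem 4.2.** *Let $M\ge3$ be an integer with $0<\delta(M+4)<1$, and let $\eta\in(0,1)$. There is a family of functions (4), with $\kappa\to\infty$, such that the following hold for Algorithm 1 on a proportion at least $1-\eta$ of $\Omega$.*

1. *Every memory sequence with $3\le M_k\le M$ gives a slow run, even if it is chosen with full knowledge of $f$.*
2. *HNS with $3\le M_{\min}\le M_0\le M$ and $M_{\max}=\lceil4(M+4)/3\rceil$ is fast.*

**Proof.** Take $q=M+3$, $m_-=M$ and $m_+=k_1=\lceil4(M+4)/3\rceil$. Then (H1) and (H2) hold. The first claim follows from Theorem 3.5(2) and Proposition 3.6. By Lemma 3.4, HNS uses $M_k=\min(M_0+k,m_+)$ for $k<K$. The second claim follows from Theorem 3.5, with $b$ chosen as in the proof of Theorem 4.1. ∎

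## 5. Conclusions

The argument of [1] against the PMV rule has a rigorous counterpart in a V-shaped valley. There the Lipschitz estimates never fall twice in a row, so PMV never enlarges its memory. The gradient-norm rule does enlarge it, and can reduce the cost from $\Theta(\kappa)$ to $\Theta(\log\kappa)$ iterations. On that example no memory sequence with $M_k\ge3$ has a better order.

The advantage does not hold in general. When the gradient is small, the same rule gives up memory that it needs and can lose by the same factor. Moreover, in the range of Theorem 4.2, no choice of bounded memory improves the worst-case order $\kappa$.

Our proofs use step halving, starting points near a straight valley, and $\lambda_{\max}\ge1/\mu$. They do not cover the Rosenbrock function, and they leave open what happens for memories between about $q$ and $4q/3$.
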